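# On the design of order-optimal multiplex control for networks of first-order agents with delayed relative measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study leader-follower networks of fully actuated first-order agents on connected undirected graphs. Agents have only relative measurements, affected by unknown, heterogeneous, time-varying delays of at most $\tau$. The intrinsic dynamics of an agent $\rho$ hops from the leader may be nonlinear, with growth rate at most a small multiple of $1/(\tau\rho)$. We construct a Lipschitz multiplex protocol that rejects polynomial disturbances of any prescribed degree. Its gain from bounded residual disturbances is $O(\tau\rho)$ for the tracking error of such an agent and $O(\tau\log 2\rho)$ for its errors relative to its neighbours. The constants are absolute. The agent needs to know $\tau$ and $\rho$, but no bound on the disturbances. For integrator agents, both orders are optimal on every graph among all causal protocols, including those that relay messages with delay $\tau$ per hop. Nonsmoothness is essential: on cubic expanders with $N$ agents and one link to the leader, our neighbour gain is $O(\tau\log\log N)$, whereas every protocol differentiable at the desired solution has neighbour gain $\Omega(\tau\log N)$.

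## I. Introduction

Integral actions arranged in multiplex layers allow a network to reject polynomial disturbances. Performance then depends on the non-polynomial residual, and on how its effect grows with the network. Xie and Russo [1] gave stability conditions under heterogeneous delays and asked for protocols that are also *scalable*, that is, whose error bounds do not depend on the number of agents.

The conditions in [1] require the delay-free part of the closed loop to be contracting. This is impossible for integrator agents whose measurements are all delayed. We consider that regime, with relative measurements and possibly a single agent linked to the leader. We determine, up to absolute constants, how small the amplification of disturbances can be made on each graph, and show that a multiplex protocol attains this limit.

*Related works:* multiplex PI control was proposed in [4]. Scalability conditions for delayed networks are given in [3] and, with polynomial rejection and homogeneous delays, in [2]. Under relative feedback, linear high-order protocols with fixed gains can lose stability as the network grows [5], which the designs in [6] avoid at the price of additional signalling. The finite speed of information is used in [7] to rule out string stability for double integrators with identical controllers.

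The closest results concern gradient clock synchronisation. Fan and Lynch [8] showed that the skew between adjacent clocks must grow with the diameter of the network. Lenzen, Locher and Wattenhofer [9] proved that the optimal growth is logarithmic; see [10] for dynamic graphs. Lenzen [11] recently treated slowly varying errors, external references and frequency locking. These algorithms are tuned with known bounds on the drift and on the measurement errors (in [11], on their variation). Their guarantees contain a term proportional to the design bounds, which does not vanish with the actual disturbance. They therefore give neither an input-to-state gain nor exact rejection. We take two ideas from this literature: alternating the control action over interlaced ranges of the local error, and proving lower bounds on nested segments.

We also use the idea behind exponential orderings for delay equations [12], comparison with cones [13], and doubling of variables with a concave modulus [14]. Limitations of smooth controllers are obtained by linearisation, as in [15], [16].

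*Statement of contributions:* we consider fully actuated first-order agents with weak intrinsic dynamics (Assumption 1) on undirected graphs.

(i) We give a multiplex protocol that rejects polynomial disturbances and is exponentially Input-to-State Stable for all delays up to a known bound. If agents know their distance from the leader, the tracking gain is linear in that distance and the neighbour gain is logarithmic. The constants in the gains do not depend on the graph or on the number of layers. No messages are exchanged and no disturbance or noise level is known. This is our main result, and it rests on a new interior estimate (Lemma 4).

(ii) Adapting the argument of [8], we show for integrator agents that both orders are optimal on every graph, even with exact measurements, known delays and unbounded inputs.

(iii) We show that on expanders the neighbour gain of every differentiable protocol is exponentially larger than the optimal one. The smooth couplings assumed in [1], [2] therefore cannot be optimal in general.

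The results concern orders of growth. The constants in (i) are large and have not been optimised.

## II. Mathematical preliminaries

We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the supremum of a signal over time and over all its components. We set $t_+=\max\{t,0\}$ and $z^\sharp(t)=\max_{[t-1,t]}z$. Relations involving derivatives hold almost everywhere.

A function $h:[0,\infty)\to\mathbb R$ is *admissible* if it is $1$-Lipschitz and $h(0)=0$. For a real vector $y$ of any length, define

$$\Phi_h(y)=\frac16\left[\frac{\max y+\min y}{2}+h\Big(\frac{\max y-\min y}{2}\Big)\right].\tag{1}$$

**Lemma 1.** *Let $h$ be admissible. Then:*

*(i) $\Phi_h(0)=0$ and $|\Phi_h(y)-\Phi_h(y')|\le|y-y'|/6$;*

*(ii) $-\Phi_h(-y)=\Phi_{-h}(y)$;*

*(iii) if $b_\pm\ge0$, $\max y\le b_++z$ and $\min y\le-b_-+z$, then*
$$6\Phi_h(y)\le\frac{b_+-b_-}{2}+h\Big(\frac{b_++b_-}{2}\Big)+z.$$

*Proof.* The function $(a,b)\mapsto(a+b)/2+h(|a-b|/2)$ is nondecreasing in each argument. It increases by $z$ when $z$ is added to both arguments. This gives (i) and (iii), and (ii) follows directly from (1). ∎

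The next lemma is our maximum principle for delayed dynamics.

**Lemma 2.** *Let $s<t^*$ and $\mu,\mu_0\ge0$. Let $z\ge0$ be Lipschitz on $[s-1,t^*]$, with $z(t^*)=0$. Suppose that $\dot z\ge-\mu_0$ on $[s-1,s]$ and $\dot z\ge\mu-z^\sharp/3$ on $[s,t^*]$. Then $\mu\le\mu_0e^{-(t^*-s)}$.*

*Proof.* Let $\mu_1$ be the essential supremum of $e^{t-s}(-\dot z(t))_+$ on $[s-1,t^*]$. Integrating backwards from $t^*$ gives $z(t)\le\mu_1e^{-(t-s)}$. Hence
$$-\dot z(t)\le\tfrac e3\mu_1e^{-(t-s)}-\mu\qquad\text{on }[s,t^*].$$
Thus $\mu_1\le\max\{\mu_0,e\mu_1/3\}$, and so $\mu_1\le\mu_0$. If $\mu>\mu_0e^{-(t^*-s)}$, the display gives $\dot z>0$ just before $t^*$. This contradicts $z\ge0=z(t^*)$. ∎

**Lemma 3.** *For every $m\ge1$ there is a Hurwitz polynomial $P(s)=s^m+a_1s^{m-1}+\dots+a_m$ such that the impulse response $\phi$ of $1-s^m/P(s)$ satisfies $\int_0^\infty|\phi|\le3/2$.*

*Proof.* Take $P(s)=(s+1)(s+\theta)^{m-1}$ with $\theta>0$. Then
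$$1-\frac{s^m}{P(s)}=\frac{1+\theta H(s/\theta)}{s+1},\qquad H(s)=s\Big(1-\frac{s^{m-1}}{(s+1)^{m-1}}\Big).$$
Since $H$ is proper and stable, its impulse response is a finite measure. Its total variation is unchanged by the scaling $s\mapsto s/\theta$. Any small enough $\theta$ therefore works. ∎

We fix one such polynomial for each $m$.

## III. System description and problem formulation

Consider a connected undirected graph on $\{0,1,\dots,N\}$, where node $0$ is the leader and the other nodes are agents. Let $\mathcal N_i$ be the set of neighbours of $i$, $\rho(i,j)$ the hop distance, $\rho_i=\rho(i,0)$, and $B(i,\ell)=\{j:\rho(i,j)\le\ell\}$. As in [1], agent $i$ has state $x_i\in\mathbb R^n$ and dynamics

$$\dot x_i=f_i(x_i,t)+u_i+\bar d_i(t)+w_i(t),\qquad t\ge0.\tag{2}$$

Here $\bar d_i$ is an unknown polynomial of degree at most $m-1$, and the residual $w_i$ is bounded and measurable. The desired solution satisfies $\dot x_i^*=f_i(x_i^*,t)$. We set $\xi_i=x_i-x_i^*$ and $\xi_0=0$.

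**Assumption 1.** Each $f_i$ is continuous and locally Lipschitz in $x$, and
$$|f_i(x,t)-f_i(x_i^*(t),t)|\le\frac{\lambda}{\tau\rho_i}\,|x-x_i^*(t)|\qquad\forall x,\ \forall t\ge 0,$$
where $\lambda>0$ is the absolute constant in Proposition 1.

After subtracting the desired offsets from its relative measurements, agent $i$ has access to

$$y_{ij}(t)=(\xi_j-\xi_i)(t-\tau_{ij}(t))+\eta_{ij}(t),\qquad j\in\mathcal N_i.\tag{3}$$

The delays $\tau_{ij}(t)\in[0,\tau]$ are unknown and measurable, and need not be symmetric. The noise $\eta_{ij}$ is bounded and measurable.

Each agent knows $\tau>0$ and a label $R_i\ge\rho_i$, where $|R_i-R_j|\le1$ for adjacent agents. The main choice is $R_i=\rho_i$. A common upper bound on the distances is also allowed, and makes all controllers identical. We put $\Lambda_i=1+\ln R_i$ and $R=\max_iR_i$.

For $\kappa\ge1$, define the admissible function $h^\kappa$ by $h^\kappa(0)=0$, $h^\kappa(6p)=6h^\kappa(p)$ and

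$$h^\kappa(p)=\begin{cases}1-|p-2|,&1\le p\le3,\\ |p-4|-1,&3\le p\le5,\\ \operatorname{dist}\big(p,\ (5+\kappa^{-1}\mathbb Z)\cup\{6\}\big),&5\le p\le6.\end{cases}\tag{4}$$

At each scale, its graph has one large positive tooth, one large negative tooth and about $\kappa$ small teeth. Let $h_i=h^{\kappa}$ with $\kappa=13\Lambda_i$. The protocol is

$$\begin{aligned}F_i&=\tau^{-1}\Phi_{h_i}\big((y_{ij})_{j\in\mathcal N_i}\big),\\ u_i&=F_i+r_{i,1},\\ \dot r_{i,k}&=a_k\varepsilon_i^kF_i+r_{i,k+1},\qquad k=1,\dots,m,\end{aligned}\tag{5}$$

where $r_{i,m+1}=0$, $\varepsilon_i=\varepsilon/(\tau R_i)$, and $\Phi_{h_i}$ acts separately on each of the $n$ coordinates. The closed loop is locally Lipschitz with linear growth, so it has a unique global solution for each continuous initial history. We measure the initial data by
$$E_0=\max_{i,\,j\in\mathcal N_i}\ \max_{[-\tau,0]}|\xi_j-\xi_i|,\qquad I_0=E_0+\max_i\sum_{k=1}^m\tau^kR_i^{k-1}\big|r_{i,k}(0)+\bar d_i^{(k-1)}(0)\big|.$$

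**Remark 1.** Protocol (5) has the multiplex structure of [1], with no delay-free couplings. Its couplings are globally Lipschitz but not smooth. The large teeth in (4) will control the tracking errors, and the small teeth the errors between neighbours. Self-similarity removes the need to know the size of the disturbances.

**Definition 1.** The closed loop has *tracking gains* $\Gamma_i$ and *neighbour gains* $\Gamma_i'$ if there is a class $\mathcal{KL}$ function $\beta$ such that, for $\eta=0$ and all delays, initial data and disturbances,
$$|\xi_i(t)|\le\beta(I_0,t)+\Gamma_i\|w\|,\qquad|\xi_i(t)-\xi_j(t)|\le\beta(I_0,t)+\Gamma_i'\|w\|\quad(j\in\mathcal N_i).$$
A family of networks is *scalable* if $\beta$ and a bound on the gains can be chosen uniformly over the family.

For the lower bounds we allow a much larger class of protocols, and test them on the simplest instance of (2).

**Definition 2.** The *integrator network* is (2) with $n=1$, $f_i=\bar d_i=x_i^*=0$, $x_0=0$ and zero initial history. A *causal protocol* is any deterministic rule, producing locally integrable inputs, in which $u_i(t)$ depends only on $t$ and on the values
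$$(x_j-x_l)(s),\qquad\{j,l\}\text{ an edge},\quad s\le t-\tau\max\{\rho(i,j),\rho(i,l)\}.$$
It is *differentiable* if $w=0$ gives $x=0$ and, for every $T$, the map $w\mapsto x(T)$ is differentiable at $0$ on each finite-dimensional space of piecewise constant disturbances.

A causal protocol may know the graph and the size of $w$, have unlimited memory, and relay all measurements with delay $\tau$ per hop. Protocol (5) is causal when all delays equal $\tau$. Linear causal protocols are differentiable. So are multiplex protocols, started at rest, whose couplings are $C^1$ functions of (3) vanishing at zero.

## IV. Technical results

**Proposition 1.** *There are absolute constants $\lambda,C>0$ and, for each $m\ge1$, constants $\varepsilon,C_m>0$ depending only on $m$, with the following property. Under Assumption 1, on every connected undirected graph and for all delays in $[0,\tau]$, the closed loop (2)–(5) satisfies*

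$$\max\left\{\frac{|\xi_i(t)|}{\rho_i},\ \frac{|\xi_i(t)-\xi_j(t)|}{1+\ln R_i}\right\}\le C_me^{-t/(C_m\tau R)}I_0+C\big(\tau\|w\|+\|\eta\|\big)\tag{6}$$

*for all $t\ge0$, all agents $i$ and all $j\in\mathcal N_i$.*

**Proposition 2.** *Consider the integrator network on any connected undirected graph, with any causal protocol. Fix $W>0$, an agent $i$ and a time $T\ge\tau\rho_i$. Then:*

*(i) some disturbance with $\|w\|\le W$ gives $|x_i(T)|\ge\tau W\rho_i$;*

*(ii) some disturbance with $\|w\|\le W$ gives $|x_j(T)-x_l(T)|\ge\frac14\tau W\log_2(1+\rho_i)$ on some edge $\{j,l\}$ of a shortest path from the leader to $i$.*

**Proposition 3.** *Consider the integrator network with exactly one agent adjacent to the leader. Suppose the agents form a $3$-regular graph in which every set $U$ of at most $N/2$ agents is joined to the other agents by at least $\alpha|U|$ edges. If a differentiable causal protocol guarantees $|x_i(t)-x_j(t)|\le\Gamma'\|w\|$ for all edges, all $t$ and all sufficiently small $w$, then*
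$$\Gamma'\ge\frac{\alpha\tau}{3}\log_2\frac N6 .$$

**Remark 2.** Take $R_i=\rho_i$ and any integer $1\le D\le R$. For integrator agents, Propositions 1 and 2 show that the best achievable worst-case gains over the agents within $D$ hops of the leader are
$$\Theta(\tau D)\ \text{ for tracking},\qquad\Theta(\tau\log 2D)\ \text{ between neighbours}.$$
Protocol (5) attains both, for all $D$ at once. Since $C$ does not depend on $m$, polynomial rejection costs at most an absolute factor in these gains. In particular, under (3), a family of integrator networks can be made scalable if and only if its distances to the leader are bounded.

**Remark 3.** Graphs as in Proposition 3 exist for a fixed $\alpha>0$ and arbitrarily large $N$, and have diameter $O(\log N)$ [17]. On them, (5) with $R_i=\rho_i$ has neighbour gain $O(\tau\log\log N)$, against $\Omega(\tau\log N)$ for every differentiable protocol. This separation concerns gains that are valid for arbitrarily small disturbances. If $\Phi_{h_i}$ is smoothed, the approximation error enters the proof in the same way as $\eta$ and leaves an offset in (6).

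In Sections IV-A to IV-C we rescale time so that $\tau=1$. This multiplies $w$ by $\tau$ and $r_{i,k}$ by $\tau^k$. For a scalar, locally Lipschitz trajectory $\xi$, we write
$$Y_i\xi(t)=\big((\xi_j-\xi_i)(t-\tau_{ij}(t))\big)_{j\in\mathcal N_i}.$$

### A. An interior estimate

The next lemma shows that logarithmically many teeth improve a bound on neighbour errors by a fixed factor. The reason is that each tooth shortens, by a fixed factor, the distance over which a steep error profile can persist.

**Lemma 4.** *Let $c=10^{-8}$, $L\ge1$, $g>0$ and $\sigma_0\ge0$. Let $k_0\ge\max\{1,13\ln L\}$ be an integer with $\sigma^*:=\sigma_0+2k_0g\le1/25$. Let $h$ be admissible and suppose that, for $0\le k\le2k_0$,*
$$h(\sigma_0+kg)=0\ \ (k\text{ even}),\qquad h(\sigma_0+kg)=g\ \ (k\text{ odd}).$$
*Let $o$ be a node, and suppose that for all $i\in B(o,L)$ and $j\in\mathcal N_i$,*
$$|\xi_j-\xi_i|\le1\ \text{ and }\ |\xi_i|\le cgL\quad\text{on }[-L-1,0],\qquad|\dot\xi_i-\Phi_h(Y_i\xi)|\le cg\quad\text{on }[-L,0].$$
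*Then $|\xi_j(0)-\xi_o(0)|\le1/10$ for all $j\in\mathcal N_o$.*

*Proof.* The claim is immediate if $cgL\le1/20$, so assume $L\ge5\cdot10^6/g$. Put $V=cg$, $\gamma=10^{-7}g$ and $Q=B(o,L)\times[-L,0]$. By Lemma 1(i), $|\dot\xi_i|\le1/2$ on $Q$.

*Step 1: comparison with cones.* Let $\sigma\in[0,1]$ and let $\ell\ge1$ be an integer. Let $p,q$ be nodes with $\rho(p,q)\ge\ell$ and $B(p,\ell)\times[s-1,s+\ell]\subset Q$. We claim that, if $\xi_j(s)\le K+\sigma\rho(j,q)$ for all $j\in B(p,\ell)$, then

$$\xi_p(s+\ell)\le K+\sigma\rho(p,q)+\big(h(\sigma)/6+V\big)\ell+4.\tag{7}$$

For $j\in B(p,\ell)$ and $t\in[s-1,s+\ell]$, define
$$z_j(t)=K+\sigma\rho(j,q)+\big(h(\sigma)/6+V\big)(t-s)+\psi_j(t)+\chi(t)-\xi_j(t),$$
where $\psi_j(t)=e^{t-s+\rho(j,p)-\ell}$ and $\chi(t)=3-2e^{-(t-s)_+}$. Since $|h(\sigma)/6+V|\le1/2$ and $|\dot\xi_j|\le1/2$, we have
$$\dot z_j\ge-1,\qquad z_j(t)\ge\psi_j(t)+1-|t-s|.$$
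Hence $z_j(t)>0$ if $t\le s$ or if $\rho(j,p)=\ell$.

Suppose that one of these functions vanishes. Let $t^*>s$ be the first such time, with $z_j(t^*)=0$. Then $\rho(j,p)<\ell$, so $j\ne q$ and $\mathcal N_j\subset B(p,\ell)$. For $l\in\mathcal N_j$, $t\in[s,t^*]$ and $t'\in[t-1,t]$, the inequality $z_l(t')\ge0$ gives
$$(\xi_l-\xi_j)(t')\le\sigma\big(\rho(l,q)-\rho(j,q)\big)+2\psi_j(t)+z_j^\sharp(t).$$
The first term on the right is at most $\sigma$, and it equals $-\sigma$ for some neighbour. Lemma 1(iii) yields $6\Phi_h(Y_j\xi)\le h(\sigma)+2\psi_j+z_j^\sharp$. Since $\dot\psi_j=\psi_j$, we obtain
$$\dot z_j\ge2e^{-(t^*-s)}-z_j^\sharp/6\qquad\text{on }[s,t^*].$$
This contradicts Lemma 2 with $\mu_0=1$. Thus $z_p(s+\ell)>0$, which proves (7).

This argument used only the admissibility of $h$, so by Lemma 1(ii) it also applies to $-\xi$ and $-h$. Consequently, if $B(q,\ell)\times[s-1,s+\ell]\subset Q$ and $\xi_j(s)\ge K-\sigma\rho(j,p)$ for all $j\in B(q,\ell)$, then

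$$\xi_q(s+\ell)\ge K-\sigma\rho(p,q)+\big(h(\sigma)/6-V\big)\ell-4.\tag{8}$$

*Step 2: large distances.* For $p,q\in B(o,L)$ and $t\in[-L,0]$, let $\pi(p,q,t)=\rho(o,p)+\rho(o,q)+|t|$. For $\sigma\ge0$, set
$$\Psi(\sigma)=\max_{p,q,t}\big[\xi_p(t)-\xi_q(t)-\sigma\rho(p,q)-\gamma\pi(p,q,t)\big].$$
The triple $(o,o,0)$ shows that $\Psi\ge0$. Every maximiser therefore has $\gamma\pi\le2cgL$, that is, $\pi\le L/5$. Choose one maximiser for each $\sigma$, and let $\delta(\sigma)\le L/5$ be its value of $\rho(p,q)$. Testing this maximiser at another slope $\sigma'$ gives

$$\Psi(\sigma')\ge\Psi(\sigma)-(\sigma'-\sigma)\delta(\sigma).\tag{9}$$

Exchanging $\sigma$ and $\sigma'$ and adding shows that $\delta$ is nonincreasing.

Let $\sigma$ be the tip of one of the $k_0$ teeth, so that $h(\sigma)=g$ and $h(\sigma\pm g)=0$. Write $\delta_\pm=\delta(\sigma\pm g)$. We show that

$$\delta_+\le12(\delta_--\delta_+)+193/g.\tag{10}$$

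This is clear if $\delta(\sigma)\le1$. Otherwise, let $(p,q,t)$ be the chosen maximiser for $\sigma$, and put
$$\ell=\lfloor\delta(\sigma)/2\rfloor,\qquad s=t-\ell,\qquad\pi_0=\pi(p,q,t).$$
Both $B(p,\ell)\times[s-1,t]$ and $B(q,\ell)\times[s-1,t]$ lie in $Q$.

Fix $q'\in B(q,\ell)$, and note that $\rho(p,q')\ge\ell$. By the definition of $\Psi$, for all $j\in B(p,\ell)$ and both signs,
$$\xi_j(s)\le\xi_{q'}(s)+\Psi(\sigma\pm g)+\gamma(\pi_0+3\ell)+(\sigma\pm g)\rho(j,q').$$
Apply (7) with vertex $q'$ for each sign, and average. With $\bar\Psi=\frac12\big(\Psi(\sigma-g)+\Psi(\sigma+g)\big)$, this gives
$$\xi_{q'}(s)\ge\xi_p(t)-\bar\Psi-\gamma(\pi_0+3\ell)-V\ell-4-\sigma\rho(q',p).$$
As this holds for every $q'\in B(q,\ell)$, we may apply (8) with slope $\sigma$. After rearranging,
$$\Psi(\sigma)\le\bar\Psi+8-\big(g/6-3\gamma-2V\big)\ell\le\bar\Psi+8-g\ell/12.$$
On the other hand, (9) gives $\bar\Psi-\Psi(\sigma)\le g(\delta_--\delta_+)/2$. Hence $\ell\le6(\delta_--\delta_+)+96/g$. Since $\delta_+\le\delta(\sigma)\le2\ell+1$ and $g\le1$, inequality (10) follows.

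Rewrite (10) as $\delta_+-193/g\le\frac{12}{13}(\delta_--193/g)$ and iterate over the teeth. This gives
$$\delta(\sigma^*)\le193/g+e^{-k_0/13}L\le200/g.$$
A shortest path between the maximising nodes for $\sigma^*$ lies in $B(o,L)$, where neighbour errors are at most $1$. Thus $\Psi(\sigma^*)\le\delta(\sigma^*)$. For all $p,q\in B(o,L)$ and $t\in[-L,0]$, we conclude that

$$\xi_p(t)-\xi_q(t)\le200/g+\sigma^*\rho(p,q)+\gamma\pi(p,q,t).\tag{11}$$

*Step 3: small distances.* Let $M=\lceil8000/g\rceil$, and define the nondecreasing function
$$\omega(k)=\sigma^*k+\frac1{20}\Big(\bar k-\frac{\bar k^2}{2M}\Big),\qquad\bar k=\min\{k,M\}.$$
Let $G$ be the maximum of $\xi_p(t)-\xi_q(t)-\omega(\rho(p,q))-\gamma\pi(p,q,t)$ over the same triples as before. Suppose that $G>0$, attained at $(p,q,t^*)$, and put $k=\rho(p,q)$. As in Step 2, $\pi(p,q,t^*)\le L/5$. Clearly $k\ge1$, and (11) gives $k\le M-1$ because $M/40\ge200/g$. The increments $b_+=\omega(k+1)-\omega(k)$ and $b_-=\omega(k)-\omega(k-1)$ therefore satisfy $b_--b_+=1/(20M)$.

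The function
$$z(t)=G+\omega(k)+\gamma\pi(p,q,t)-\xi_p(t)+\xi_q(t)$$
is nonnegative and $2$-Lipschitz on $[-L,0]$, and it vanishes at $t^*$. By the maximality of $G$, for $t'\in[-L,0]$,
$$\begin{aligned}(\xi_l-\xi_p)(t')&\le\omega(\rho(l,q))-\omega(k)+\gamma+z(t'),&&l\in\mathcal N_p,\\ (\xi_q-\xi_l)(t')&\le\omega(\rho(p,l))-\omega(k)+\gamma+z(t'),&&l\in\mathcal N_q.\end{aligned}$$
In each line the difference of the values of $\omega$ is at most $b_+$, and equals $-b_-$ for some $l$. Apply Lemma 1(iii) to $\Phi_h(Y_p\xi)$ and to $\Phi_{-h}(-Y_q\xi)=-\Phi_h(Y_q\xi)$. On adding the two bounds, the terms containing $h$ cancel:
$$\Phi_h(Y_p\xi)-\Phi_h(Y_q\xi)\le-\frac1{120M}+\frac{\gamma+z^\sharp}{3}.$$
Since $120M\le10^6/g$, on $[t^*-L/2,t^*]$ we have
$$\dot z\ge10^{-6}g-\tfrac43\gamma-2V-z^\sharp/3\ge8\cdot10^{-7}g-z^\sharp/3.$$
Lemma 2 now gives $8\cdot10^{-7}g\le2e^{-L/2}\le1/L\le2\cdot10^{-7}g$, a contradiction.

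Hence $G\le0$. For $j\in\mathcal N_o$, it follows that
$$|\xi_j(0)-\xi_o(0)|\le\omega(1)+\gamma\le\tfrac1{25}+\tfrac1{20}+\gamma<\tfrac1{10}.\qquad∎$$

### B. Estimates for layer 0

Define
$$|\xi|_*=\max_{i\ge1}\frac{|\xi_i|}{\rho_i},\qquad|\xi|_\nabla=\max_{i\ge1,\ j\in\mathcal N_i}\frac{|\xi_j-\xi_i|}{\Lambda_i},\qquad T_0=2200R.$$

**Lemma 5.** *There is an absolute constant $C_1$ with the following property. Let $\xi$ be scalar and locally Lipschitz on $(-\infty,T]$, with $\xi_0=0$, and put $v_i=\dot\xi_i-\Phi_{h_i}(Y_i\xi)$ for $i\ge1$. Let $X$, $Z$ and $V$ be the essential suprema of $|\xi|_*$, $|\xi|_\nabla$ and $|v|$ on $[T-T_0,T]$. Then*

$$|\xi(T)|_*\le\max\{X/4,\ 288V\},\tag{12}$$

$$|\xi(T)|_\nabla\le\max\{Z/5,\ C_1(X+V)\}.\tag{13}$$

*Proof of (12).* Let $X'$ be the right-hand side, which we may assume positive. Choose $\sigma\in4\cdot6^{\mathbb Z}$ with $X'/6<\sigma\le X'$. Then $h_i(\sigma)=-\sigma/4$ for all $i$, while $X\le24\sigma$ and $V\le\sigma/48$.

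Put $s=T-2100R$ and $\mu_0=9R\sigma$, and define
$$b(t)=\frac{\sigma(T-t)}{48}-2\mu_0e^{-(t-s)_+}+2\mu_0e^{-(T-s)},\qquad z_i=\sigma\rho_i+b-\xi_i .$$
On $[s-1,s]$ we have $b\ge25R\sigma>RX$, so $z_i>0$. On the same interval $|\dot\xi_i|\le RX/3+V$, so $\dot z_i\ge-\mu_0$. On $[s,T]$ the function $b$ is concave, with $b(s)>0=b(T)$. Hence $z_0=b\ge0$ throughout.

Suppose that $z_i(t^*)=0$ for an agent $i$, with $t^*\le T$ minimal. Up to time $t^*$ we have $\xi_l-\xi_i\le\sigma(\rho_l-\rho_i)+z_i$ for all $l\in\mathcal N_i$. Lemma 1(iii) gives $6\Phi_{h_i}(Y_i\xi)\le-\sigma/4+z_i^\sharp$, and thus
$$\dot z_i\ge2\mu_0e^{-(t^*-s)}-z_i^\sharp/6\qquad\text{on }[s,t^*].$$
This contradicts Lemma 2. Therefore $\xi_i(T)<\sigma\rho_i\le X'\rho_i$. For the lower bound, repeat the argument for $-\xi$ with $\sigma\in2\cdot6^{\mathbb Z}$, where $-h_i(\sigma)=-\sigma/2\le-\sigma/4$.

*Proof of (13).* For $u\in[0,1]$ and $\kappa\ge1$, the derivative of $\kappa^{-1}\operatorname{dist}(\kappa u,\mathbb Z)$ with respect to $\kappa$ has modulus at most $2/\kappa$. By (4), it follows that

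$$|h^\kappa(p)-h^{\kappa'}(p)|\le2p\,|\ln\kappa-\ln\kappa'|.\tag{14}$$

With $c$ as in Lemma 4, set $c'=c/23400$, $\theta=c'/4$ and $C_1=1/(\theta c')$. Fix an agent $o$, and put
$$S=\Lambda_o\max\{2Z,\ 10C_1(X+V)\},\qquad L=\theta\rho_o.$$
We must show that $|\xi_j(T)-\xi_o(T)|\le S/10$ for $j\in\mathcal N_o$, and may assume $S>0$. If $L<1$, this difference is at most $3\rho_oX\le3X/\theta\le S/10$.

Let $L\ge1$. The ball $B(o,L)$ does not contain the leader, so each $i$ in it satisfies $|R_i-R_o|\le L\le\theta R_o$. Thus $|\Lambda_i-\Lambda_o|\le2\theta$, which implies $\Lambda_i\le2\Lambda_o$ and $|\ln\Lambda_i-\ln\Lambda_o|\le4\theta/\Lambda_o$. Using (14), for such $i$ and for $j\in\mathcal N_i$ we obtain, on $[T-L-1,T]$,

$$|\xi_j-\xi_i|\le S,\qquad|\xi_i|\le\frac{2XL}{\theta}\le\frac{c'SL}{\Lambda_o},\qquad|\dot\xi_i-\Phi_{h_o}(Y_i\xi)|\le V+\frac{2\theta S}{\Lambda_o}\le\frac{c'S}{\Lambda_o}.\tag{15}$$

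Choose $J\in6^{\mathbb Z}$ with $S/900<J\le S/150$. The admissible function $h(p)=h_o(Sp)/S$ has the teeth required in Lemma 4, with
$$\sigma_0=\frac{5J}{S},\qquad g=\frac{J}{26\Lambda_oS}\ge\frac1{23400\Lambda_o},\qquad k_0=\lfloor13\Lambda_o\rfloor\ge13\ln L,\qquad\sigma^*\le\frac{6J}{S}\le\frac1{25}.$$
Since $c'/\Lambda_o\le cg$, the bounds (15) show that $\xi(T+\cdot)/S$ satisfies the remaining hypotheses. Lemma 4 gives the claim. ∎

### C. Proof of Proposition 1

Put $\zeta_{i,k}=r_{i,k}+\bar d_i^{(k-1)}$ and $\hat w_i=w_i+f_i(x_i,t)-f_i(x_i^*,t)$. Assumption 1 gives $|\hat w_i|\le\|w\|+\lambda|\xi|_*$. The closed loop reads
$$\dot\xi_i=F_i+\zeta_{i,1}+\hat w_i,\qquad\dot\zeta_{i,k}=a_k\varepsilon_i^kF_i+\zeta_{i,k+1},\qquad\zeta_{i,m+1}=0.$$

Keeping the signals $F_i$ unchanged, redefine $\xi(t)=\xi(0)$ and $\tau_{ij}(t)=0$ for $t<0$. Let $v_i=\dot\xi_i-\Phi_{h_i}(Y_i\xi)$ for this extended trajectory. By Lemma 1(i), $|v_i|\le E_0/6$ for $t<0$. For $t>0$,

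$$|v_i|\le|\zeta_{i,1}|+|\hat w_i|+\tfrac16\|\eta\|+\tfrac13E_0\mathbf 1_{\{t\le1\}}.\tag{16}$$

Fix $T\ge0$, and let $\nu>0$ satisfy $e^{\nu T_0}\le2$. Let $\mathcal X$, $\mathcal Z$ and $\mathcal V$ be the essential suprema over $t\le T$ of $|\xi(t)|_*$, $|\xi(t)|_\nabla$ and $|v(t)|$, each weighted by $e^{-\nu(T-t)}$. All three are finite. Applying Lemma 5 to each coordinate, at every time up to $T$, gives
$$\mathcal X\le\max\{\mathcal X/2,\ 576\mathcal V\},\qquad\mathcal Z\le\max\{2\mathcal Z/5,\ 2C_1(\mathcal X+\mathcal V)\}.$$
Hence, for an absolute constant $C_2$,

$$\max\{\mathcal X,\mathcal Z\}\le C_2\mathcal V.\tag{17}$$

All layers are driven by the same signal $F_i$. We can therefore eliminate it, and with it the delays, by the usual change of variables for disturbance observers. Working on one coordinate at a time, set $\tilde\zeta_{i,k}=\varepsilon_i^{1-k}\zeta_{i,k}-a_k\varepsilon_i\xi_i$. Then

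$$\dot{\tilde\zeta}_i=\varepsilon_i\big(A\tilde\zeta_i+\varepsilon_iAa\,\xi_i-a\,\hat w_i\big),\tag{18}$$

where $a=(a_1,\dots,a_m)^{\mathsf T}$ and $(Az)_k=z_{k+1}-a_kz_1$, with $z_{m+1}=0$. The characteristic polynomial of $A$ is $P$, and the first entry of $e^{At}a$ is the function $\phi$ of Lemma 3.

Choose $\beta_m>0$, depending only on $m$, such that $A+2\beta_mI$ is Hurwitz and $\int_0^\infty e^{\beta_mt}|\phi(t)|\,dt\le2$. Take
$$\nu=\frac1R\min\Big\{\beta_m\varepsilon,\ \frac{\ln2}{2200}\Big\},$$
so that $\nu\le\beta_m\varepsilon_i$ for all $i$. Since $\rho_i\le R_i$, we also have $\varepsilon_i|\xi_i|\le\varepsilon|\xi|_*$. Variation of constants in (18), together with $\zeta_{i,1}=\tilde\zeta_{i,1}+a_1\varepsilon_i\xi_i$, gives for $0\le t\le T$
$$e^{-\nu(T-t)}|\zeta_{i,1}(t)|\le c_me^{-\nu T}|\tilde\zeta_i(0)|+c_m\varepsilon\mathcal X+2\big(\|w\|+\lambda\mathcal X\big).$$
The constant $c_m$ depends on $m$ but not on $\varepsilon$.

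Now fix $\lambda=1/(12C_2)$ and $\varepsilon=1/(4c_mC_2)$. Since $|\xi_i(0)|\le\rho_iE_0$, the quantity $|\tilde\zeta_i(0)|$ is at most $I_0$ times a constant depending only on $m$. By (16), for some $c_m'$ depending only on $m$,
$$\mathcal V\le c_m'e^{-\nu T}I_0+3\|w\|+\tfrac16\|\eta\|+(3\lambda+c_m\varepsilon)\mathcal X.$$
By (17), the last term is at most $\mathcal V/2$. Absorbing it and using (17) again, we obtain
$$\max\{|\xi(T)|_*,|\xi(T)|_\nabla\}\le2C_2\big(c_m'e^{-\nu T}I_0+3\|w\|+\tfrac16\|\eta\|\big).$$
Restoring the time scale gives (6). ∎

### D. Proofs of Propositions 2 and 3

We return to general $\tau$, and set $u_0=w_0=0$. Given $T$, *slot* $\ell\in\{0,1,\dots\}$ is the interval $(T-(\ell+1)\tau,\ T-\ell\tau)$.

**Lemma 6.** *Consider the integrator network with a causal protocol. Add to $w$ a perturbation $\Delta$ with $\Delta_0=0$. Suppose that, for each $\ell$ and each positive time $s$ in slot $\ell$, the value $\Delta_j(s)$ is the same for all $j\in B(i,\ell)$. Then $x_i(T)$ changes by exactly $\int_0^T\Delta_i$.*

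*Proof.* We claim that, for every agent $i$, the input $u_i(t)$ is determined by the integrals $\int_0^s(w_j-w_l)$, taken over edges $\{j,l\}$ and times $s\le t-\tau\max\{\rho(i,j),\rho(i,l)\}$.

This is clear for $t\le\tau$, and we proceed by induction on $\lceil t/\tau\rceil$. Each measurement available to $i$ equals $\int_0^s(w_j-w_l+u_j-u_l)$ with $s\le t-\tau$. The induction hypothesis applies to $u_j$ and $u_l$ on $[0,s]$. By the triangle inequality, the data determining them are among those listed for $u_i(t)$. This proves the claim.

For $t\le T$, the assumption on $\Delta$ leaves these data unchanged. Hence $u_i$ is unchanged on $[0,T]$. ∎

*Proof of Proposition 2.* For (i), let $w_j=\pm W$ for all agents during $(T-\tau\rho_i,T)$, and $w=0$ otherwise. For $\ell<\rho_i$, the ball $B(i,\ell)$ does not contain the leader. By Lemma 6, the two signs give values of $x_i(T)$ that differ by $2\tau W\rho_i$, so one of them proves (i).

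For (ii), let $p_0=0,p_1,\dots,p_{\rho_i}=i$ be a shortest path, and let $K=\lfloor\log_2\rho_i\rfloor$. Start from $w=0$, and choose a sign $\varsigma$ with $\varsigma x_{p_{2^K}}(T)\ge0$. Define the slope of an integer segment $[a,b]$ as
$$\varsigma\,\frac{x_{p_b}(T)-x_{p_a}(T)}{b-a}.$$
Starting from $[0,2^K]$, repeat the following operation. If the current segment $[a,b]$ has length $k$, add $\varsigma W$ to $w_j$ for all $j$ with $\rho_j>a+k/2$, during $(T-\tau k/2,\ T-\tau k/4)$.

This interval meets only slots with $\ell<k/2$. For these, the perturbation is $0$ on $B(p_a,\ell)$ and is constant on $B(p_b,\ell)$. By Lemma 6, $x_{p_a}(T)$ is unchanged and $x_{p_b}(T)$ changes by $\varsigma W\tau k/4$. The slope thus increases by $\tau W/4$. If $k>1$, continue with a half of the segment whose slope is at least that of the whole.

The time intervals used are disjoint, so $\|w\|\le W$. After $K+1\ge\log_2(1+\rho_i)$ operations, we have an edge with slope at least $(K+1)\tau W/4$. ∎

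*Proof of Proposition 3.* We may assume $N\ge6$. Let $\ell_0=\lfloor\log_2(N/6)\rfloor$ and $T=(\ell_0+1)\tau$. For $\ell\le\ell_0$, every ball of radius $\ell$ contains at most $3\cdot2^\ell\le N/2$ agents.

Let $w_j$ take a constant value $w_{j,\ell}$ on slot $\ell$, and put $K_\ell(i,j)=\partial x_i(T)/\partial w_{j,\ell}$ at $w=0$. Lemma 6 and differentiability give

$$K_\ell(i,j)=0\ \text{ if }\rho(i,j)>\ell,\qquad\sum_jK_\ell(i,j)=\tau\ \text{ if }\rho_i>\ell.\tag{19}$$

Fix an edge $\{i,i'\}$ between agents. Differentiating the assumed gain bound in the direction $w_{j,\ell}=\operatorname{sign}\big(K_\ell(i,j)-K_\ell(i',j)\big)$ yields

$$\sum_{\ell,j}|K_\ell(i,j)-K_\ell(i',j)|\le\Gamma'.\tag{20}$$

If a function $\varphi$ is supported on at most $N/2$ agents, integrating the expansion inequality over the level sets of $|\varphi|$ gives the standard bound
$$\sum_{\{i,i'\}}|\varphi(i)-\varphi(i')|\ge\alpha\sum_i|\varphi(i)|.$$
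By (19), this applies to each $K_\ell(\cdot,j)$. Summing (20) over the $3N/2$ edges between agents, we obtain
$$\frac{3N}{2}\,\Gamma'\ge\alpha\sum_{\ell,i,j}|K_\ell(i,j)|\ge\alpha\tau(\ell_0+1)\frac N2 .$$
The last step uses (19) and the fact that at least $N/2$ agents have $\rho_i>\ell$. Since $\ell_0+1\ge\log_2(N/6)$, the claim follows. ∎

**Remark 4.** Some restriction like Assumption 1 is needed. If $f_i(x)=ax$ for all $i$, with $a>0$, the proof of Lemma 6 applies with the weight $e^{a(T-s)}$ in the integral. Every causal protocol then has tracking gain at least $(e^{a\tau\rho_i}-1)/a$, which is $O(\tau\rho_i)$ only if $a=O(1/(\tau\rho_i))$.

The weights in $I_0$ also have the right order. By Lemma 6, one of the common disturbances $\pm t^{k-1}$ forces $|x_i(\tau\rho_i)|\ge(\tau\rho_i)^k/k$. When $R_i=\rho_i$, this matches (6) at the farthest agent, up to a factor depending on $m$.

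## V. Application example

Consider $N$ clocks that form a ring together with a reference clock. We use the additive model
$$\dot x_i=1+u_i+\bar d_{i,0}+\bar d_{i,1}t+w_i,\qquad x_i^*(t)=t.$$
The polynomial represents frequency offset and ageing. Assumption 1 holds because $f_i$ is constant.

### A. Controller design

Take $m=2$ and $R_i=\rho_i=\min\{i,N+1-i\}$. For $P(s)=(s+1)^2$ we have $\phi(t)=(2-t)e^{-t}$ and $\int_0^\infty|\phi|=1+2e^{-2}<3/2$. Protocol (5) becomes
$$u_i=F_i+r_{i,1},\qquad\dot r_{i,1}=2\varepsilon_iF_i+r_{i,2},\qquad\dot r_{i,2}=\varepsilon_i^2F_i,$$
where, with indices taken modulo $N+1$,
$$F_i=\frac1{6\tau}\left[\frac{y_{i,i-1}+y_{i,i+1}}{2}+h_i\Big(\frac{|y_{i,i+1}-y_{i,i-1}|}{2}\Big)\right].$$

### B. Performance

By Proposition 1, from any initial condition, adjacent clocks satisfy
$$\limsup_{t\to\infty}|x_i(t)-x_j(t)|\le C(1+\ln\rho_i)\big(\tau\|w\|+\|\eta\|\big).$$
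Offset and ageing are rejected exactly. The remaining skew is bounded in proportion to the disturbance and noise that actually occur.

For comparison, consider the diffusive protocol $u_i=k(y_{i,i-1}+y_{i,i+1})$ with $\bar d_i=0$. The grounded Laplacian has an eigenvalue of at least $2$, so asymptotic stability under the constant delay $\tau$ requires $0<k<\pi/(4\tau)$. A common residual $W$ produces the equilibrium $\xi_i=Wi(N+1-i)/(2k)$. The worst tracking and neighbour gains are therefore at least $\tau N^2/8$ and $\tau N/2$. Under (5) they are $O(\tau N)$ and $O(\tau\log N)$.

## VI. Conclusions and future work

For integrator agents with delayed relative measurements on an undirected graph, the distance to the leader determines the best achievable gains up to absolute constants. The tracking gain is linear in this distance and the neighbour gain is logarithmic. One multiplex protocol attains both, while rejecting polynomial disturbances, tolerating heterogeneous time-varying delays and allowing weak nonlinear dynamics. On expanders, no differentiable protocol attains the optimal order of the neighbour gain.

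The constants in our proof are too large to guide tuning, and finding sharp ones remains open. It is also open whether the labels $R_i$ can be dispensed with, and which strongly nonlinear or higher-order agents admit a comparable design.

## References

[1] S. Xie and G. Russo, "On the design of multiplex control to reject disturbances in nonlinear network systems affected by heterogeneous delays," arXiv:2209.08993, 2022.

[2] S. Xie and G. Russo, "A multiplex approach against disturbance propagation in nonlinear networks with delays," arXiv:2206.03535, 2022.

[3] S. Xie, G. Russo, and R. H. Middleton, "Scalability in nonlinear network systems affected by delays and disturbances," *IEEE Transactions on Control of Network Systems*, vol. 8, no. 3, pp. 1128–1138, 2021.

[4] D. A. Burbano Lombana and M. di Bernardo, "Multiplex PI control for consensus in networks of heterogeneous linear agents," *Automatica*, vol. 67, pp. 310–320, 2016.

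[5] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," arXiv:2203.11708, 2022.

[6] J. Hansson and E. Tegling, "Compositional design for time-varying and nonlinear coordination," arXiv:2504.07226, 2025.

[7] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858, 2018.

[8] R. Fan and N. Lynch, "Gradient clock synchronization," *Distributed Computing*, vol. 18, no. 4, 2006.

[9] C. Lenzen, T. Locher, and R. Wattenhofer, "Tight bounds for clock synchronization," *Journal of the ACM*, vol. 57, no. 2, 2010.

[10] F. Kuhn, C. Lenzen, T. Locher, and R. Oshman, "Optimal gradient clock synchronization in dynamic networks," arXiv:1005.2894, 2010.

[11] C. Lenzen, "Gradient clock synchronization with practically constant local skew," arXiv:2511.01420, 2025.

[12] H. L. Smith and H. R. Thieme, "Monotone semiflows in scalar non-quasi-monotone functional differential equations," *Journal of Mathematical Analysis and Applications*, vol. 150, 1990.

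[13] M. G. Crandall, L. C. Evans, and R. F. Gariepy, "Optimal Lipschitz extensions and the infinity Laplacian," *Calculus of Variations and Partial Differential Equations*, vol. 13, 2001.

[14] H. Ishii and P.-L. Lions, "Viscosity solutions of fully nonlinear second-order elliptic partial differential equations," *Journal of Differential Equations*, vol. 83, 1990.

[15] M. A. Dahleh and J. S. Shamma, "Rejection of persistent bounded disturbances: Nonlinear controllers," *Systems & Control Letters*, vol. 18, 1992.

[16] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941, 2010.

[17] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bulletin of the American Mathematical Society*, vol. 43, 2006.
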